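# A Short Self-contained Proof of No-regret Bayesian Optimization for Finding Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Nash equilibrium* (NE) of a game with unknown utilities can be learned from noisy samples by *Bayesian optimization* (BO). Tay et al. (2023) have bounded the cumulative Nash regret of their algorithm UCB-PNE by $\mathcal O(\beta_T\sqrt{T\gamma_T})$, relying on a self-normalized concentration theorem for kernel regression. This paper gives a short proof of their bound that imports no such theorem. One Gram–Schmidt orthogonalization controls both the estimation error and the sum of posterior variances. The only probabilistic step is Ville's inequality for a product of ratios of one-dimensional densities. We keep the algorithm and its parameters unchanged, and account for a union bound over agents that the original proof omits. The same argument gives short proofs of guarantees for sampled strategy profiles and for mixed NE.

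## 1 INTRODUCTION

At a *Nash equilibrium* (NE), no agent gains by changing its strategy alone (Nash, 1951). When utilities can only be measured through costly experiments, checking this property is a statistical problem. For example, to recommend stable prices to two competing shops, a learner must estimate their profits both at the recommended prices and at every price to which one shop could switch. *Bayesian optimization* (BO) shares information between such experiments through a kernel.

Tay et al. (2023) have proposed the BO algorithm UCB-PNE for this task. Their main theorem (Theorem 1 there) bounds its regret. Most of the difficulty lies in two quoted results of Chowdhury and Gopalan (2017): a confidence bound that is uniform over decisions and iterations, and a bound on the sum of posterior standard deviations. The former rests on a self-normalized inequality, which is proved by mixing martingales over both a Gaussian process and an auxiliary random sequence.

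This paper proves the theorem together with everything it needs about kernel regression. The idea is to give each noise variable its own coordinate, so that the observations become exact inner products with one vector. After orthogonalization, Bessel's inequality bounds the error at *every* decision in terms of *one* scalar sum, and that sum is a log-likelihood ratio up to normalization. Our contributions are the following:

- We derive the required facts about kernel regression from Bessel's inequality, the Gram determinant formula, and Ville's inequality. No covariance operator, matrix inversion identity, mixture integral, or bias–noise decomposition is needed (Sec. 3).
- We prove the regret bound of UCB-PNE with its original confidence parameter for any number of agents. We also replace the five auxiliary lemmas used for its sampled strategy profiles by one compactness argument (Sec. 4).
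- We obtain the regret bound for mixed NE from the same chain of inequalities (Sec. 5).
- We show by example that the qualifications we add to the original statements are needed (Sec. 6).

The complete proof of the main theorem is App. A.1–A.3.

## 2 RELATED WORK

The algorithms and regret rates studied here are due to Tay et al. (2023). Our bound on the regret of one iteration condenses their optimism argument, which is related to those of Srinivas et al. (2010) and Bogunovic et al. (2018). Han et al. (2024) have analyzed a different algorithm for utilities drawn from a Gaussian process prior. We know of no later proof for UCB-PNE itself, so the natural comparison is with the original proof combined with a more recent derivation of the confidence bound.

One line of work bounds a self-normalized noise vector, converts this into a pointwise bound, and adds a bias term (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017). Whitehouse et al. (2023) have simplified the first step by passing to the limit from finite dimensions. Maran and Szepesvári (2026, Lemma C.2) have verified the supermartingale property directly, using rank-one inverse and determinant updates and an auxiliary Gaussian integral. Our argument never forms the noise vector, so it needs neither the updates nor the conversion.

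Another line of work uses likelihood ratios (Robbins, 1970; Neiswanger and Ramdas, 2021). The closest to ours are Flynn and Reeb (2025) and Kirschner et al. (2025). **The radius in our Lemma 2 and the underlying martingale are already in these works.** Flynn and Reeb evaluate a multivariate Gaussian mixture, rearrange it into an ellipsoid in function space, and pass to pointwise bounds by duality. Kirschner et al. obtain an ellipsoid from finite-dimensional prior and posterior densities, and remark that it extends to kernels. We replace these steps by Bessel's inequality, which applies directly in any dimension. The same orthogonalization also supplies the determinant formula needed to sum the variances.

The geometric ingredients are classical too. Lemma 1(b) is a hypercircle inequality (Golomb and Weinberger, 1959) written in terms of innovations (Kailath, 1968). Absorbing noise into an enlarged space appears in Kanagawa et al. (2018), and related deterministic bounds appear in Lahr et al. (2025). The determinant formula appears in Srinivas et al. (2010), and our weighted sum of prediction errors is the subject of an identity of Zhdanov and Kalnishkan (2013). Pairing a deterministic prediction inequality with a scalar martingale is the pattern of Abbasi-Yadkori et al. (2012) and Chen et al. (2026). Our contribution is the short route through these ideas.

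## 3 BAYESIAN OPTIMIZATION (BO) AND GAUSSIAN PROCESSES (GP)

Let $k$ be a positive semidefinite kernel on $\mathcal X$ with *reproducing kernel Hilbert space* (RKHS) $\mathcal H$, and let $u\in\mathcal H$ have norm at most $B$. In iteration $t$, a learner selects $\tilde{\mathbf x}_t$ and observes $y_t=u(\tilde{\mathbf x}_t)+\xi_t$. Given the past and $\tilde{\mathbf x}_t$, the noise $\xi_t$ has distribution $\mathcal N(0,\sigma^2)$ with $\sigma>0$. For $\lambda>0$, the *Gaussian process* (GP) posterior mean and variance are

$$
\begin{aligned}
\mu_t(\mathbf x)&:=\mathbf k_t(\mathbf x)^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf y_t,\\
\sigma_t^2(\mathbf x)&:=k(\mathbf x,\mathbf x)-\mathbf k_t(\mathbf x)^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\mathbf k_t(\mathbf x),
\end{aligned}\tag{1}
$$

where $\mathbf y_t:=(y_\ell)_{\ell\le t}$, $\mathbf k_t(\mathbf x):=(k(\tilde{\mathbf x}_\ell,\mathbf x))_{\ell\le t}$, and $\mathbf K_t:=(k(\tilde{\mathbf x}_\ell,\tilde{\mathbf x}_{\ell'}))_{\ell,\ell'\le t}$. In particular, $\mu_0=0$ and $\sigma_0^2(\mathbf x)=k(\mathbf x,\mathbf x)$.

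Fix $0<\rho\le\lambda$. The *maximum information gain* is

$$
\gamma_t:=\sup_{\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_t}\tfrac12\ln\det(\mathbf I+\mathbf K_t/\rho),\qquad \gamma_0:=0 .
$$

Tay et al. (2023) take $\lambda=1+2/T$. They display this definition with $\rho=\sigma^2$, while the results they quote use $\rho=\lambda$. We cover the latter convention for every $\sigma$, and the former whenever $\sigma^2\le\lambda$. The remaining case $\rho>\lambda$ is outside the scope of the quoted results, and we make no claim for it (see Sec. 6).

Write $\kappa:=\sup_{\mathbf x}k(\mathbf x,\mathbf x)$. We assume $B>0$ and $0<\kappa<\infty$, since otherwise either all utilities vanish or $\gamma_1=\infty$. The sequence $\gamma_t$ is nondecreasing, and sampling one decision repeatedly shows that

$$
2\gamma_t\ge\ln(1+t\kappa/\lambda).\tag{2}
$$

Our analysis uses three scalars per iteration:

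$$
s_t:=\sigma_{t-1}(\tilde{\mathbf x}_t),\qquad v_t:=1+s_t^2/\lambda,\qquad \eta_t:=y_t-\mu_{t-1}(\tilde{\mathbf x}_t).
$$

The first lemma is deterministic, so it is unaffected by how the decisions are chosen.

**Lemma 1** *For all $t\ge0$ and $\mathbf x\in\mathcal X$:*

$$
\textbf{(a)}\quad \sum_{\ell\le t}\ln v_\ell=\ln\det(\mathbf I+\mathbf K_t/\lambda)\le2\gamma_t,
$$

$$
\textbf{(b)}\quad (u(\mathbf x)-\mu_t(\mathbf x))^2\le\sigma_t^2(\mathbf x)\Big(B^2+\frac1\lambda\sum_{\ell\le t}\big(\xi_\ell^2-\eta_\ell^2/v_\ell\big)\Big).
$$

The sum in (b) does not involve $\mathbf x$. Its terms are the exponents that arise on dividing a Gaussian density centered at the prediction by the true density of the observation. This gives the confidence bound.

**Lemma 2** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge0$ and $\mathbf x\in\mathcal X$,*

$$
(u(\mathbf x)-\mu_t(\mathbf x))^2\le\sigma_t^2(\mathbf x)\Big(B^2+\frac{2\sigma^2}{\lambda}\big(\gamma_t+\ln(1/\delta)\big)\Big).
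$$

## 4 PURE NASH EQUILIBRIA (NE)

There are $n$ agents with compact strategy sets $\mathcal X_i\subset\mathbb R^{d_i}$. Their utilities $u_i\in\mathcal H$ are defined on $\mathcal X:=\prod_i\mathcal X_i$ and have norms at most $B$. A *deviation from* $\mathbf x$ is a pair $(i,\mathbf z)$ such that $\mathbf z\in\mathcal X$ agrees with $\mathbf x$ except possibly in the strategy of agent $i$. Let $D(\mathbf x)$ be the set of these pairs, and define

$$
g(\mathbf x):=\max_{(i,\mathbf z)\in D(\mathbf x)}\big[u_i(\mathbf z)-u_i(\mathbf x)\big],\qquad \epsilon_*:=\inf_{\mathbf x}g(\mathbf x).
$$

In the notation of Tay et al. (2023), $g=-\min_i f_i$. Since $|u_i|\le B\sqrt\kappa$, we have $0\le g\le2B\sqrt\kappa$. A pure NE is a zero of $g$. We do not assume that one exists.

### 4.1 Finding Pure NE with UCB-PNE

Each sample returns a noisy value of every utility. The agents therefore have separate posterior means $\mu_{i,t}$ and a common posterior standard deviation $\sigma_t$. Let

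$$
\beta_t:=B+\sigma\sqrt{2(\gamma_{t-1}+1+\ln(1/\delta))}.
$$

In iteration $t$, suppressing the time index, write

$$
\widehat u_i:=\mu_{i,t-1}+\beta_t\sigma_{t-1},\qquad \check u_i:=\mu_{i,t-1}-\beta_t\sigma_{t-1}.
$$

**Algorithm 1** UCB-PNE (Tay et al., 2023). In each iteration $t=1,\dots,T$:

1. Report a profile $\mathbf x_t$ minimizing $\check g(\mathbf x):=\max_{(i,\mathbf z)\in D(\mathbf x)}[\check u_i(\mathbf z)-\widehat u_i(\mathbf x)]$.
2. Choose $(j_t,\mathbf z_t)\in D(\mathbf x_t)$ maximizing $\widehat u_j(\mathbf z)-\check u_j(\mathbf x_t)$.
3. Sample at $\tilde{\mathbf x}_t\in\{\mathbf x_t,\mathbf z_t\}$ with the larger $\sigma_{t-1}$, and update the posteriors.

This is the original algorithm with signs reversed: $\check g=-\min_i\widehat f_{i,t-1}$, and step 2 selects its exploring agent and exploring strategy profile together. As in the original, the maxima and minima are assumed to be attained. Ties may be broken by any measurable rule.

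The *cumulative pure Nash regret* is $R_T:=\sum_{t\le T}(g(\mathbf x_t)-\epsilon_*)$.

**Theorem 1** *Let $\lambda\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, UCB-PNE satisfies, for all $T$,*

$$
R_T\le\overline R_T:=4\beta_T\sqrt{2(\lambda+\kappa)T\gamma_T}+2B\sqrt\kappa\,N,\tag{3}
$$

*where $N:=0$ if $n\le2$, and $N:=1+(\lambda/\kappa)\exp\big((\sigma/B)^2\ln^2n\big)$ otherwise. In particular, for each horizon $T$ and $\lambda=1+2/T$, with probability at least $1-\delta$,*

$$
R_T=\mathcal O\big(\beta_T\sqrt{T\gamma_T}\big),
$$

*with a constant depending only on $n$, $B$, $\sigma$, and $\kappa$.*

The proof places $\epsilon_*$ and $g(\mathbf x_t)$ in the confidence interval for the gain of the single deviation $(j_t,\mathbf z_t)$. That interval has length at most $4\beta_ts_t$, and Lemma 1(a) bounds the sum of these lengths.

For $\kappa\le1$ and $\lambda=1+2/T$, the first term of Equ. 3 is at most $4\beta_T\sqrt{4(T+1)\gamma_T}$. The original proof arrives at $4\beta_T\sqrt{4(T+2)\gamma_T}$. Our second term is bounded in $T$ and pays for the union bound over agents. It can be dropped for every $n$ if $\delta$ is replaced by $\delta/n$ in $\beta_t$. Some dependence on $n$ is unavoidable (Sec. 6).

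The same interval also controls the sampled profiles. Call an NE *strict* if each agent has a unique best response at it.

**Theorem 2** *Suppose that the utilities are continuous, a pure NE exists, and every pure NE is strict. For each $\epsilon>0$ there is a constant $C_\epsilon$, independent of $T$ and $\lambda$, with the following property. For $\lambda\ge1$, with probability at least $1-\delta$, for all $T$ and $\epsilon$,*

$$
\sum_{t\le T}g(\tilde{\mathbf x}_t)\le\epsilon T+C_\epsilon\overline R_T .
$$

*On this event, $T^{-1}\sum_{t\le T}g(\tilde{\mathbf x}_t)\to0$ if $\gamma_T=o(\sqrt T)$.*

Theorem 2 of Tay et al. (2023) assumes more about the game, namely a unique NE and unique best responses at every profile. It assumes less about the kernel, namely sublinear $\gamma_T$. Sec. 6 shows that sublinear growth is not sufficient.

## 5 MIXED NASH EQUILIBRIA (NE)

Now restrict each agent to a finite set $\tilde{\mathcal X}_i\subset\mathcal X_i$. A mixed strategy profile $\mathbf x^\triangle$ is a product distribution on $\prod_i\tilde{\mathcal X}_i$, and we extend $u_i$, $\widehat u_i$, and $\check u_i$ to such profiles by expectation. A deviation replaces one agent's mixed strategy by a pure strategy in $\tilde{\mathcal X}_i$. With these deviations, $g$ is defined as before.

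### 5.1 Finding Mixed NE with UCB-MNE

**Algorithm 2** UCB-MNE (Tay et al., 2023). In each iteration $t=1,\dots,T$:

1. Choose utilities $\tilde u_i$ with $\check u_i\le\tilde u_i\le\widehat u_i$, and report a mixed NE $\mathbf x_t^\triangle$ of the resulting finite game. One exists by Nash (1951).
2. Choose $(j_t,\mathbf z_t^\triangle)\in D(\mathbf x_t^\triangle)$ maximizing $\widehat u_j(\mathbf z^\triangle)-\check u_j(\mathbf x_t^\triangle)$.
3. Sample at a pure profile $\tilde{\mathbf x}_t$ maximizing $\sigma_{t-1}$ over the supports of $\mathbf x_t^\triangle$ and $\mathbf z_t^\triangle$, and update the posteriors.

**Theorem 3** *Let $\lambda\ge1$. With probability at least $1-\delta$, UCB-MNE satisfies $\sum_{t\le T}g(\mathbf x_t^\triangle)\le\overline R_T$ for all $T$.*

Here the lower end of the confidence interval is nonpositive because no deviation is profitable under $\tilde u$. The rest of the proof is unchanged.

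## 6 EXAMPLES AND DISCUSSION

The following examples explain the qualifications in our statements. They are not used in the proofs.

**Dependence on the number of agents.** Let $\mathcal X_i=\{-1,1\}$, $\chi(\mathbf x):=\prod_ix_i$, and $k(\mathbf x,\mathbf x')=\chi(\mathbf x)\chi(\mathbf x')$. Take $u_1=\chi$, $u_i=0$ for $i\ge2$, and $B=\sigma=\rho=1$, with noise independent across agents. Then $g=1-\chi$, each $\sigma_t$ is constant on $\mathcal X$, and $\mu_{i,t}=\theta_{i,t}\chi$, where

$$
\theta_{i,t}=\frac{t\,\mathbb 1_{i=1}+W_{i,t}}{t+\lambda},\qquad W_{i,t}:=\sum_{\ell\le t}\chi(\tilde{\mathbf x}_\ell)\xi_{i,\ell}.
$$

The $W_i$ are independent standard Gaussian random walks, because each sign is chosen before the noise it multiplies. Step 1 of Algo. 1 makes $\chi(\mathbf x_{t+1})$ the sign of the $\theta_{i,t}$ of largest absolute value.

Fix $T$ and let $n\to\infty$. With probability tending to one, that coefficient belongs to an agent $i\ge2$ for every $1\le t<T$. The joint law of these agents' coefficients is invariant under negation. Hence, with probability at least $1/2-o(1)$, at least half of the $T-1$ signs are negative, and then $R_T\ge T-1$. On the other hand, $\beta_T\sqrt{T\gamma_T}=\mathcal O(\sqrt T\ln T)$ does not depend on $n$. For $\delta<1/2$, the constant in Theorem 1 therefore cannot be independent of $n$.

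**Normalization of the information gain.** Use the same kernel with $n=T=1$, $u_1=\pm B\chi$, $B=\sigma$, and $\rho=\sigma^2$. For one of the two signs, $R_1=2\sigma$ with probability at least $1/2$. Yet $\beta_1\sqrt{\gamma_1}$ stays bounded as $\sigma\to\infty$. So neither Equ. 3 nor the explicit bound in the original proof extends to all $\rho>\lambda$.

**Growth of the information gain.** Take one agent with $\mathcal X=\{0\}\cup\{1/m:m\ge1\}$, $k(x,x')=\sqrt x\,\mathbb 1_{x=x'}$, $u=k(1,\cdot)$, and $B=\sigma=\lambda=\rho=1$. The utility is continuous with unique maximizer $1$, and $g=1$ at every other point.

Sampling each of $1,1/2,\dots,1/M$ exactly $\lceil\sqrt M\rceil$ times shows that $\gamma_T=\Omega(T^{2/3})$. Also, $2\gamma_T\le M\ln(1+T)+T/\sqrt M$ for every $M$, so $\gamma_T=o(T)$.

With one agent, Algo. 1 always samples a maximizer of $\widehat u$. In iteration $t$, one of $1,1/2,\dots,1/t$ is still unsampled, so $\max\widehat u\ge\beta_tt^{-1/4}\to\infty$. After $m$ samples at $1$, we have $\widehat u(1)=\mu_{t-1}(1)+\beta_t/\sqrt{1+m}$, and $\mu_{t-1}(1)$ is almost surely bounded by the strong law of large numbers. For large $t$, the point $1$ is thus sampled only if $m\le\beta_t^2=o(t)$. The average regret of the sampled profiles tends to $1$, although $\gamma_T$ is sublinear.

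## 7 CONCLUSION

The regret guarantee of UCB-PNE follows from one orthogonalization, one scalar martingale per agent, and one confidence interval per iteration. Lemmas 1 and 2 do not refer to games, so they can be used in other analyses of BO under adaptive sampling. We have not optimized the constant $N$, and determining the best dependence on $n$ for the original $\beta_t$ is left for future work.

## A PROOFS

We use three textbook facts.

- **Gram determinant.** The determinant of the Gram matrix of finitely many vectors is the product of the squared lengths of their unnormalized Gram–Schmidt vectors.
- **Bessel's inequality.** If the $q_\ell$ are nonzero and orthogonal, then $\sum_\ell\langle w,q_\ell\rangle^2/\|q_\ell\|^2\le\|w\|^2$.
- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_tM_t\ge1/\delta)\le\delta$.

### A.1 Proof of Lemma 1

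Let $\mathbf e_1,\dots,\mathbf e_t$ be the standard basis of $\mathbb R^t$. In $\mathcal H\oplus\mathbb R^t$, define

$$
\phi(\mathbf x):=(k(\mathbf x,\cdot),\mathbf 0),\qquad a_\ell:=(k(\tilde{\mathbf x}_\ell,\cdot),\sqrt\lambda\,\mathbf e_\ell),\qquad w:=\big(u,(\xi_1,\dots,\xi_t)/\sqrt\lambda\big).
$$

Then $\langle w,\phi(\mathbf x)\rangle=u(\mathbf x)$ and $\langle w,a_\ell\rangle=y_\ell$, and the Gram matrix of $a_1,\dots,a_\ell$ is $\mathbf K_\ell+\lambda\mathbf I$. The projection of $\phi(\mathbf x)$ onto their span therefore has coefficients $(\mathbf K_\ell+\lambda\mathbf I)^{-1}\mathbf k_\ell(\mathbf x)$. Let $r_\ell(\mathbf x)$ be $\phi(\mathbf x)$ minus this projection. Equ. 1 says that

$$
\|r_\ell(\mathbf x)\|^2=\sigma_\ell^2(\mathbf x),\qquad\langle w,r_\ell(\mathbf x)\rangle=u(\mathbf x)-\mu_\ell(\mathbf x).\tag{4}
$$

The vector $(0,\mathbf e_\ell)$ is orthogonal to $a_1,\dots,a_{\ell-1}$ and to every $\phi(\mathbf x)$. So the Gram–Schmidt vectors of $a_1,\dots,a_t$ are $q_\ell=r_{\ell-1}(\tilde{\mathbf x}_\ell)+(0,\sqrt\lambda\,\mathbf e_\ell)$, and Equ. 4 gives

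$$
\|q_\ell\|^2=\lambda v_\ell,\qquad\langle w,q_\ell\rangle=\eta_\ell .
$$

Hence $\det(\mathbf K_t+\lambda\mathbf I)=\prod_{\ell\le t}\lambda v_\ell$. Since $\rho\le\lambda$, this proves (a).

If $r_t(\mathbf x)=0$, both sides of (b) vanish by Equ. 4. Otherwise, Bessel's inequality for the orthogonal vectors $q_1,\dots,q_t,r_t(\mathbf x)$ reads

$$
\sum_{\ell\le t}\frac{\eta_\ell^2}{\lambda v_\ell}+\frac{(u(\mathbf x)-\mu_t(\mathbf x))^2}{\sigma_t^2(\mathbf x)}\le\|w\|^2\le B^2+\sum_{\ell\le t}\frac{\xi_\ell^2}{\lambda},
$$

which is (b). ∎

### A.2 Proof of Lemma 2

Condition on the past and $\tilde{\mathbf x}_t$. Let $p_t$ be the density of $y_t$, namely that of $\mathcal N(u(\tilde{\mathbf x}_t),\sigma^2)$. Let $p_t'$ be the density of $\mathcal N(\mu_{t-1}(\tilde{\mathbf x}_t),\sigma^2v_t)$. The ratio

$$
L_t:=\frac{p'_t(y_t)}{p_t(y_t)}=\frac1{\sqrt{v_t}}\exp\Big(\frac{\xi_t^2-\eta_t^2/v_t}{2\sigma^2}\Big)
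$$

has conditional mean $\int p_t'=1$. Thus $M_t:=\prod_{\ell\le t}L_\ell$ is a nonnegative martingale with $M_0=1$. By Ville's inequality and Lemma 1(a), with probability at least $1-\delta$, for all $t$,

$$
\sum_{\ell\le t}\big(\xi_\ell^2-\eta_\ell^2/v_\ell\big)=\sigma^2\sum_{\ell\le t}\ln v_\ell+2\sigma^2\ln M_t\le2\sigma^2\big(\gamma_t+\ln(1/\delta)\big).
$$

Substitute this into Lemma 1(b). ∎

*Remark.* The noise in Tay et al. (2023) is Gaussian, but the proof extends to conditionally $\sigma$-sub-Gaussian noise. Indeed, $L_t=\mathbb E_Z\exp((Z\xi_t-Z^2/2)/\sigma^2)$ for $Z\sim\mathcal N(\mu_{t-1}(\tilde{\mathbf x}_t)-u(\tilde{\mathbf x}_t),\sigma^2(v_t-1))$, so $L_t$ then has conditional mean at most $1$.

### A.3 Proof of Theorem 1

**Confidence bounds.** Apply Lemma 2 to each agent at level $\delta/n$, and use $\lambda\ge1$. With probability at least $1-\delta$, for all $i$ and $t\ge1$,

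$$
|u_i-\mu_{i,t-1}|\le b_t\sigma_{t-1},\qquad b_t^2:=B^2+2\sigma^2(\gamma_{t-1}+\ln(n/\delta)).
$$

We work on this event. Expanding $\beta_t^2$ gives

$$
\beta_t^2-b_t^2\ge2\sigma\big(B\sqrt{2\gamma_{t-1}}+\sigma-\sigma\ln n\big).
$$

This is nonnegative for every $t>N$. For $n\le2$ this holds because $\ln n<1$, and otherwise because Equ. 2 gives $2\gamma_{t-1}\ge(\sigma/B)^2\ln^2n$. Hence $\check u_i\le u_i\le\widehat u_i$ in every iteration $t>N$.

**One iteration.** For $t>N$,

$$
\check u_{j_t}(\mathbf z_t)-\widehat u_{j_t}(\mathbf x_t)\;\le\;\check g(\mathbf x_t)\;\overset{(i)}{\le}\;\epsilon_*\;\le\;g(\mathbf x_t)\;\overset{(ii)}{\le}\;\widehat u_{j_t}(\mathbf z_t)-\check u_{j_t}(\mathbf x_t),\tag{5}
$$

where $(i)$ holds because $\mathbf x_t$ minimizes $\check g$ and $\check g\le g$, and $(ii)$ holds by the choice of $(j_t,\mathbf z_t)$. The two ends of Equ. 5 differ by

$$
2\beta_t\big(\sigma_{t-1}(\mathbf x_t)+\sigma_{t-1}(\mathbf z_t)\big)\le4\beta_ts_t .
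$$

So $g(\mathbf x_t)-\epsilon_*\le4\beta_ts_t$.

**Summation.** Since $v-1\le v\ln v$ for $v\ge1$, and $\lambda v_t=\lambda+s_t^2\le\lambda+\kappa$, we have $s_t^2=\lambda(v_t-1)\le(\lambda+\kappa)\ln v_t$. The Cauchy–Schwarz inequality and Lemma 1(a) give

$$
\sum_{t\le T}4\beta_ts_t\le4\beta_T\sqrt{2(\lambda+\kappa)T\gamma_T}.\tag{6}
$$

Each iteration $t\le N$ contributes at most $2B\sqrt\kappa$, which proves Equ. 3.

Finally, $\lambda=1+2/T$ is at most $3$. Then $N$ is bounded in terms of $n,B,\sigma,\kappa$, while $\beta_T^2T\gamma_T\ge\frac12B^2\ln(1+\kappa/3)$ by Equ. 2. This gives the $\mathcal O$ statement. ∎

### A.4 Proof of Theorem 2

Fix $\epsilon>0$. We claim that there is $\theta>0$ such that, for every $\mathbf x$ and $(i,\mathbf z)\in D(\mathbf x)$,

$$
g(\mathbf x)\le\theta\ \text{ and }\ |u_i(\mathbf z)-u_i(\mathbf x)|\le\theta\quad\Longrightarrow\quad g(\mathbf z)\le\epsilon.\tag{7}
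$$

The function $g$ is continuous because the utilities are uniformly continuous. If the claim failed, compactness would give an NE $\mathbf x$ and a deviation $(i,\mathbf z)$ with $u_i(\mathbf z)=u_i(\mathbf x)$ and $g(\mathbf z)\ge\epsilon$. Strictness forces $\mathbf z=\mathbf x$, a contradiction.

Work on the event of App. A.3 and let $t>N$. The interval between the ends of Equ. 5 contains $\epsilon_*=0$, $g(\mathbf x_t)$, and $u_{j_t}(\mathbf z_t)-u_{j_t}(\mathbf x_t)$. If $4\beta_ts_t\le\theta$, Equ. 7 therefore applies to the deviation $(j_t,\tilde{\mathbf x}_t)$ from $\mathbf x_t$, whichever profile is sampled. Otherwise, we use $g\le2B\sqrt\kappa$. In both cases,

$$
g(\tilde{\mathbf x}_t)\le\epsilon+(2B\sqrt\kappa/\theta)\,4\beta_ts_t .
$$

Summing with Equ. 6 and adding the iterations $t\le N$ proves the bound with $C_\epsilon:=\max\{1,2B\sqrt\kappa/\theta\}$. If $\gamma_T=o(\sqrt T)$, then $\overline R_T=o(T)$. The limit follows by letting $T\to\infty$ and then $\epsilon\to0$. ∎

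### A.5 Proof of Theorem 3

The first step of App. A.3 applies to any sampling rule. With probability at least $1-\delta$, we thus have $\check u_i\le u_i\le\widehat u_i$ for all $t>N$, and these inequalities extend to mixed profiles by expectation. Since $\mathbf x_t^\triangle$ is an NE of $\tilde u$,

$$
\check u_{j_t}(\mathbf z_t^\triangle)-\widehat u_{j_t}(\mathbf x_t^\triangle)\le\tilde u_{j_t}(\mathbf z_t^\triangle)-\tilde u_{j_t}(\mathbf x_t^\triangle)\le0\le g(\mathbf x_t^\triangle)\le\widehat u_{j_t}(\mathbf z_t^\triangle)-\check u_{j_t}(\mathbf x_t^\triangle).
$$

The two ends differ by at most $4\beta_ts_t$, because $\sigma_{t-1}\le s_t$ on both supports. Equ. 6 and the bound $g\le2B\sqrt\kappa$ for $t\le N$ complete the proof. ∎
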